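# Single and average linkage clustering at the critical boundary in high-dimensional settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two populations, let Δ be the squared distance between the means and Δ_Σ the difference between the covariance traces. Egashira, Yata and Aoshima determined the high-dimensional behavior of single and average linkage when Δ_Σ/Δ stays away from 1. We study the remaining boundary, for comparable sample sizes whose total n tends to infinity. We assume independent, symmetric principal component scores with convex concentration, no dominant principal direction, and max{Δ, Δ_Σ} large compared with the noise. The boundary opens into a window of width of order √(tr(Σ₂²) log n), inside which a third behavior has probability tending to one. We find both endpoints for single linkage and the lower endpoint for average linkage. Under a kurtosis condition that includes normal data, we also find the upper endpoint for average linkage, exactly outside one bounded parameter range and within 4% inside it.

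## 1 Introduction

Agglomerative clustering summarizes a data set by a dendrogram. It has been a standard tool for gene expression data since Eisen et al. [6]. In such high-dimensional data, the Euclidean distance reflects differences in spread as well as in location, so the dendrogram need not separate populations with different means.

Borysov et al. [2] distinguished three behaviors of the dendrogram for two populations: separation (A), chaining (B), and an intermediate behavior (AB). Egashira et al. [4, Theorem 3.1] treated single and average linkage for fixed sample sizes under moment conditions. They obtained (A) when $\limsup\Delta_\Sigma/\Delta<1$ and (B) when $\liminf\Delta_\Sigma/\Delta>1$. Egashira et al. [5] also considered growing sample sizes and more than two populations. For normal mixtures with identity covariance in dimension $d$, Even et al. [7, Proposition 4] showed that a squared separation of order $\sqrt{d\log n}+\log n$ suffices for single linkage. Terada [12] avoided the effect of unequal spreads by changing the dissimilarity.

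To our knowledge, these works do not locate the transitions when $\Delta_\Sigma/\Delta\to1$. In this paper, we give matching necessary and sufficient conditions on the difference $\Delta-\Delta_\Sigma$, with explicit constants. They show that (AB) occupies an interval between (B) and (A). They also show that single and average linkage, which share one threshold in [4], have different boundaries. The populations may be non-normal, their covariance matrices need not commute, and for bounded parameters $n$ may grow as fast as $e^{o(d)}$.

We require $n\to\infty$, comparable sample sizes, and distributional assumptions stronger than those of [4]; see (C-i) to (C-iv) below. For average linkage, the boundary of (A) needs a kurtosis condition, and in one parameter range we determine it only within 4%. We do not treat Ward's linkage.

## 2 Formulation of Hierarchical Clustering

### 2.1 Hierarchical clustering

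The procedure starts from singletons and repeatedly merges the two current clusters with the smallest linkage. That value is the *height* of the merge. Ties are broken by a fixed ordering of the pairs of index sets. A *cluster of the dendrogram* is any set that is present at some stage.

### 2.2 Linkage function

For disjoint sets $A$ and $B$, the single and average linkage functions are
$$D_1(A,B)=\min_{\boldsymbol x\in A,\,\boldsymbol x'\in B}\|\boldsymbol x-\boldsymbol x'\|,\qquad D_2(A,B)=\frac1{|A||B|}\sum_{\boldsymbol x\in A}\sum_{\boldsymbol x'\in B}\|\boldsymbol x-\boldsymbol x'\|.$$
The linkage of a union to a third set is a minimum or a weighted average of the linkages of its parts. Hence successive heights are nondecreasing. An increasing affine transformation of the distances does not change the sequence of merges.

## 3 Asymptotic behaviors

For $i=1,2$, let $\boldsymbol X_i$ consist of $n_i$ i.i.d. observations from a $d$-variate population $\Pi_i$ with mean $\boldsymbol\mu_i$ and covariance matrix $\boldsymbol\Sigma_i$. The samples are independent, and $\mathrm{tr}(\boldsymbol\Sigma_1)\le\mathrm{tr}(\boldsymbol\Sigma_2)$. We use the behaviors of [2, 4] in the following form.

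**(A):** The last merge joins $\boldsymbol X_1$ and $\boldsymbol X_2$.

**(B):** The first $n_1-1$ merges build $\boldsymbol X_1$. The points of $\boldsymbol X_2$ then join this cluster one at a time.

**(AB):** The first $n_1-1$ merges build $\boldsymbol X_1$, and neither (A) nor (B) occurs.

Let $\lambda_{ik}$ and $\boldsymbol e_{ik}$ be the eigenvalues and orthonormal eigenvectors of $\boldsymbol\Sigma_i$. Let $K_i=\mathrm{Var}\|\boldsymbol x-\boldsymbol\mu_i\|^2$ for $\boldsymbol x$ from $\Pi_i$. Put
$$\boldsymbol\mu=\boldsymbol\mu_1-\boldsymbol\mu_2,\quad \Delta=\|\boldsymbol\mu\|^2,\quad \Delta_\Sigma=\mathrm{tr}(\boldsymbol\Sigma_2)-\mathrm{tr}(\boldsymbol\Sigma_1),\quad \Delta_M=\max\{\Delta,\Delta_\Sigma\},$$
$$n=n_1+n_2,\quad L=\log n,\quad T=\mathrm{tr}(\boldsymbol\Sigma_2^2),\quad \omega=\sqrt{8TL}.$$
We assume the following as $d\to\infty$.

**(C-i):** An observation from $\Pi_i$ is $\boldsymbol\mu_i+\sum_k\lambda_{ik}^{1/2}z_k\boldsymbol e_{ik}$, where the $z_k$ are independent and symmetric with unit variance. For a constant $c>0$, every convex 1-Lipschitz function $f$ satisfies $P(|f(\boldsymbol z)-Ef(\boldsymbol z)|\ge t)\le2e^{-ct^2}$ for all $t>0$.

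**(C-ii):** $n\to\infty$, $n_1/n\to\pi\in(0,1)$, and $\theta^2:=(L/T)\max_{i,k}\lambda_{ik}\{\lambda_{ik}+(\boldsymbol e_{ik}^\top\boldsymbol\mu)^2\}\to0$.

**(C-iii):** The following limits are finite, and $\kappa_2>0$:
$$\kappa_i=\lim\frac{K_i}{4T},\qquad \nu_i=\lim\frac{\boldsymbol\mu^\top\boldsymbol\Sigma_i\boldsymbol\mu}{T},\qquad \gamma_{ij}=\lim\frac{\mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)}{T}.$$

**(C-iv):** $\Delta_M/\omega\to\infty$, and $\delta_d:=(\Delta-\Delta_\Sigma)/\omega\to\delta\in[-\infty,\infty]$.

The inequality in (C-i) holds for normal scores and for uniformly bounded scores; see Ledoux [9]. Suppose that the eigenvalues are bounded away from $0$ and $\infty$ and the $\boldsymbol e_{ik}^\top\boldsymbol\mu$ are bounded. Then $\theta\to0$ means $\log n=o(d)$, and the limits in (C-iii) exist along subsequences. The first part of (C-iv) corresponds to (A-i) and (A-ii) of [4], with an extra factor $\log n$. The two cases considered in [4] correspond to $\delta=\infty$ and $\delta=-\infty$.

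Write $\kappa=\kappa_2$ and $\nu=\nu_2$. We abbreviate "with probability tending to one" to w.h.p. Define
$$m_1=\sqrt{\kappa_1+\nu_1+\gamma_{12}},\qquad m_2=\sqrt{\kappa+1},$$
$$M=\max\Big\{\xi_1\sqrt{\kappa_1+\nu_1}+\xi_2\sqrt{\kappa+\nu}+\xi_3\sqrt{\gamma_{12}}:\ \xi_1^2\le1,\ \xi_2^2\le1,\ \xi_1^2+\xi_2^2+\xi_3^2\le2\Big\},$$
$$Q=\max\Big\{\xi\sqrt{\kappa+2}+\sqrt{\nu(1-\xi^2)}:\ m_2/\sqrt{\kappa+2}\le\xi\le1\Big\}.$$

**Theorem 3.1.** *Assume (C-i) to (C-iv), and use single linkage.*

(1) *If $\delta<m_1-Q$, then (B) occurs w.h.p.*

(2) *If $m_1-Q<\delta<M+\sqrt\kappa-m_2$, then (AB) occurs w.h.p.*

(3) *If $\delta>M+\sqrt\kappa-m_2$, then (A) occurs w.h.p.*

The interval in (2) is never empty, since $M\ge m_1$ and $Q>m_2$.

For average linkage, define $R>0$ and $G$ by
$$R^2=\begin{cases}\nu+(\kappa+2)/\pi^2,&\kappa\le\pi^2\nu,\\ 4\kappa\nu/(\kappa+\pi^2\nu)+2/\pi^2,&\kappa>\pi^2\nu,\end{cases}\qquad 
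G(r)=\begin{cases}r\sqrt{\kappa/(\kappa+1)},&0\le r\le1+\kappa,\\ \sqrt{\kappa+(r-1)^2},&r>1+\kappa,\end{cases}$$
and put
$$\tau_B=-\max\{\sqrt{\kappa+\nu+2},\,R\},\qquad \tau_A=\max\{\sqrt\kappa,\,G(\sqrt\nu)\}.$$

**Theorem 3.2.** *Assume (C-i) to (C-iv), and use average linkage.*

(1) *If $\delta<\tau_B$, then (B) occurs w.h.p. If $\delta>\tau_B$, its probability tends to zero.*

(2) *Let $\kappa\ge1/2$. If $\tau_B<\delta<\tau_A$, then (AB) occurs w.h.p., except possibly when*
$$1+\kappa<\sqrt\nu<1+2.26\sqrt\kappa.\tag{3.1}$$
*Under (3.1), (AB) occurs w.h.p. for $\tau_B<\delta<0.96\,\tau_A$.*

(3) *Let $\kappa\ge1/2$. If $\delta>\tau_A$, then (A) occurs w.h.p.*

The condition $\kappa\ge1/2$ holds when the scores of $\Pi_2$ have kurtosis at least 3. Normal data give $\kappa=1/2$. For spherical covariance matrices and finite $\delta$ we have $\nu\le1$, so (3.1) does not arise. Unlike the boundaries for single linkage, $\tau_B$ can depend on the proportion $\pi$.

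As an example, take normal populations with $\boldsymbol\Sigma_1=\boldsymbol I/2$, $\boldsymbol\Sigma_2=\boldsymbol I$, $n_1=n_2\to\infty$ and $\log n=o(d)$. Let $\Delta=d/2+c\sqrt{d\log n}$. All assumptions hold in a basis in which $\boldsymbol\mu$ has equal coordinates. Here $\Delta_\Sigma/\Delta\to1$ for every $c$, and the theorems give the following.

| Linkage | (B) | (AB) | (A) |
|---|---|---|---|
| Single | $c<\sqrt7-2\sqrt6\approx-2.25$ | strictly between | $c>2+2\sqrt2+\sqrt7-2\sqrt3\approx4.01$ |
| Average | $c<-\sqrt{384/5}\approx-8.76$ | strictly between | $c>2$ |

## 4 Proofs

Random $o(1)$ and $O(1)$ bounds hold w.h.p., uniformly over the points and clusters concerned. "In the limit" refers to any subsequential limit of the bounded quantities involved, on these events. A probability is *negligible* if it is $O(n^{-C})$ for every $C$.

Revealing one observation at a time extends the inequality in (C-i) to convex functions of any fixed number of score vectors, with other constants.

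### 4.1 Distances and their large deviations

For a point $u\in\boldsymbol X_i$, put $\tilde{\boldsymbol x}_u=\boldsymbol x_u-\boldsymbol\mu_i$ and
$$a_u=\frac{\|\tilde{\boldsymbol x}_u\|^2-\mathrm{tr}(\boldsymbol\Sigma_i)}\omega,\qquad b_u=\frac{2(\boldsymbol\mu_i-\boldsymbol\mu_{3-i})^\top\tilde{\boldsymbol x}_u}\omega,\qquad g_{uv}=-\frac{2\tilde{\boldsymbol x}_u^\top\tilde{\boldsymbol x}_v}\omega\quad(u\ne v).$$
These entries form the *array* of a set of points, with each unordered pair counted once. For $u\in\boldsymbol X_i$ and $v\in\boldsymbol X_j$, their *costs* are $a_u^2/\kappa_i$, $b_u^2/\nu_i$ and $g_{uv}^2/\gamma_{ij}$. Here $0/0=0$, and $x^2/0=\infty$ for $x\neq0$. Note that $\gamma_{22}=1$. The cost $I$ of a collection of entries is the sum of their costs.

Fix $i$. Let $\boldsymbol y_v$ have coordinates $(\lambda_{ik}/T)^{1/2}\boldsymbol e_{ik}^\top\tilde{\boldsymbol x}_v$, and define $\boldsymbol y_0$ in the same way from $\boldsymbol\mu_i-\boldsymbol\mu_{3-i}$. For $u\in\boldsymbol X_i$,
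$$b_u=\boldsymbol z_u^\top\boldsymbol y_0/\sqrt{2L},\qquad g_{uv}=-\boldsymbol z_u^\top\boldsymbol y_v/\sqrt{2L},\qquad \|\boldsymbol y_0\|_\infty\le\theta/\sqrt L.$$
Let $\eta_d\to0$ sufficiently slowly. Call a set of points *regular* if the four numbers
$$\big|\|\boldsymbol y_v\|^2-\gamma_{ij}\big|,\quad |\boldsymbol y_v^\top\boldsymbol y_{v'}|,\quad |\boldsymbol y_v^\top\boldsymbol y_0|,\quad \mathrm{dist}\big(\boldsymbol y_v,[-\eta_d/\sqrt L,\eta_d/\sqrt L]^d\big)$$
are at most $\eta_d$, for all $i,j$ and all distinct members $v\in\boldsymbol X_j$ and $v'$ of the set.

**Lemma 4.1.** *The sample is regular outside an event of negligible probability. Condition on a regular set of fixed size (the roots), and add a fixed number of independent new points. The entries $Z$ that involve a new point satisfy, uniformly in the roots,*
$$P(Z\in F)\le n^{-\inf_FI+o(1)}\quad(F\text{ closed}),\qquad P(Z\in U)\ge n^{-\inf_UI+o(1)}\quad(U\text{ open}).$$
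*When $\inf_FI=\infty$, the first probability is negligible.*

*Proof.* The map $\boldsymbol z_v\mapsto\boldsymbol y_v$ is linear with norm at most $\theta/\sqrt L$, and $E\|\boldsymbol y_v\|^2\to\gamma_{ij}$. The expected squared distance to the cube is at most
$$\frac L{\eta_d^2}\sum_kEy_{vk}^4\le \frac{CL}{\eta_d^2}\sum_k(Ey_{vk}^2)^2=O(\theta^2/\eta_d^2).$$
The norm, the inner products and the distance to the cube are convex in $\boldsymbol z_v$. By (C-i), each requirement fails with probability at most $2\exp(-c'\eta_d^2L/\theta^2)$ when $v$ is added to a regular set. This is negligible, which proves the first claim.

Consider one new point $u\in\boldsymbol X_i$ and fixed reals $t,t_0,t_v$, where $v$ ranges over the roots. Then
$$\log E\exp\Big\{2L\Big(ta_u+t_0b_u+\sum_vt_vg_{uv}\Big)\Big\}=\sum_k\log Ee^{\alpha_k(z_k^2-1)+\beta_kz_k},\tag{4.1}$$
where $\alpha_k=t\lambda_{ik}\sqrt{L/(2T)}$ and $\boldsymbol\beta=\sqrt{2L}(t_0\boldsymbol y_0-\sum_vt_v\boldsymbol y_v)$. We have $\|\boldsymbol\alpha\|_\infty=o(1)$ and $\|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2=O(L)$.

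The scores are uniformly sub-Gaussian, so the $k$th term of (4.1) lies between $0$ and $C(\alpha_k^2+\beta_k^2)$. For small $\beta_k$, symmetry shows that it equals
$$\tfrac12\{\alpha_k^2\mathrm{Var}(z_k^2)+\beta_k^2\}+O(|\alpha_k|^3+|\beta_k|^3).$$

By regularity, $\boldsymbol\beta=\boldsymbol\beta'+\boldsymbol\beta''$ with $\|\boldsymbol\beta'\|_\infty=o(1)$ and $\|\boldsymbol\beta''\|^2=o(L)$. If $|\beta_k|>2\|\boldsymbol\beta'\|_\infty+\|\boldsymbol\alpha\|_\infty$, then $|\alpha_k|\le|\beta_k|\le2|\beta_k''|$. These indices therefore contribute $o(L)$, both to (4.1) and to its quadratic approximation. Thus (4.1) equals
$$L\Big(\kappa_it^2+\nu_it_0^2+\sum_v\gamma_{i\,j(v)}t_v^2\Big)+o(L),$$
where $j(v)$ is the population of $v$.

The Gärtner–Ellis theorem [3, Theorem 2.3.6] states that an everywhere finite, differentiable limit of $L^{-1}\log Ee^{L\boldsymbol t^\top Z}$ yields the large deviation principle at speed $L$, with its Legendre transform as good rate function. Here that transform is $I$. The argument applies along any sequence of regular roots, so the bounds are uniform.

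For several new points, add them one at a time. Regularity is lost only with negligible probability, so the estimates for boxes multiply and exponential tightness is preserved. This gives the stated bounds. ∎

Part (ii) of the next lemma is an analogue of Spencer's extension statements for random graphs [11].

**Lemma 4.2.** *The following hold w.h.p.*

(i) *For fixed $m$, the array of every $m$ points is within $o(1)$ of $\{I\le m\}$.*

(ii) *Fix a number of roots and $m$ new points, with given populations. Prescribe the entries that involve a new point, with unspecified entries equal to zero. For a set $J$ of new points, let $I_J$ be the cost of the prescribed entries that involve only $J$ and the roots. If $I_J\le|J|$ for all $J$, then every choice of roots in the sample has an extension with these entries, up to $o(1)$.*

(iii) *All entries are $O(1)$. Moreover, $n^{-1}\sum_u(|a_u|+|b_u|)=o(1)$ and $\max_un^{-1}\sum_{v\ne u}|g_{uv}|=o(1)$.*

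(iv) *For fixed $t>0$, at most $n^{1-t^2/\kappa+o(1)}$ points of $\boldsymbol X_2$ have $a_u\ge t$.*

*Proof.* Parts (i) and (iv) follow from Lemma 4.1 and Markov's inequality, and (i) gives the boundedness in (iii). For fixed $\varepsilon>0$, the expected proportion of points with $|a_u|+|b_u|>\varepsilon$ is $o(1)$. Given a regular point $u$, the events $|g_{uv}|>\varepsilon$ are independent and have probability $o(1)$. Hoeffding's inequality and a union bound over $u$ complete (iii).

For (ii), take the open $\varepsilon$-box around the prescribed entries. Let $I'$ and $I'_J$ be the infima of the corresponding costs on this box. Shrinking the entries toward zero shows that $I'_J\le(1-\eta)|J|$ for some $\eta\in(0,1)$.

Given regular roots, form $\lfloor n^\eta\rfloor$ disjoint groups of other points. Within each group, reserve for each of the $m$ roles its own set of order $n^{1-\eta}$ points. The number $N$ of extensions in one group has mean $n^{(1-\eta)m-I'+o(1)}$. Pairs of extensions that share exactly the roles in $J$ contribute at most
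$$n^{(1-\eta)(2m-|J|)-2I'+I'_J+o(1)}\le(EN)^2n^{o(1)}$$
to $EN^2$. Hence $P(N>0)\ge n^{-o(1)}$. The groups are conditionally independent, so all fail with probability at most $\exp(-n^{\eta-o(1)})$. Take a union bound over the roots and let $\varepsilon\to0$ slowly. ∎

We now run the algorithms with the affinely transformed distance
$$\rho(u,v)=2D(\|\boldsymbol x_u-\boldsymbol x_v\|-D)/\omega,\qquad D^2=2\,\mathrm{tr}(\boldsymbol\Sigma_2).$$
Direct expansion gives
$$\frac{\|\boldsymbol x_u-\boldsymbol x_v\|^2-D^2}{\omega}=a_u+a_v+g_{uv}+\begin{cases}-2\Delta_\Sigma/\omega,&u,v\in\boldsymbol X_1,\\ \delta_d+b_u+b_v,&u\in\boldsymbol X_1,\ v\in\boldsymbol X_2,\\ 0,&u,v\in\boldsymbol X_2.\end{cases}\tag{4.2}$$
By concavity of the square root, $\rho(u,v)$ is at most (4.2). Since $\omega/\mathrm{tr}(\boldsymbol\Sigma_2)\le\sqrt8\,\theta$, it equals (4.2) up to $o(1)$ whenever (4.2) is bounded.

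If $\delta=\infty$, all distances between the samples exceed all distances within them, and (A) follows.

Suppose that $\delta<\infty$. The constants in the first two lines of (4.2) differ by $(\Delta+\Delta_\Sigma)/\omega\to\infty$, and $\Delta_\Sigma/\omega\to\infty$. Hence the first $n_1-1$ merges build $\boldsymbol X_1$. After this, (B) fails exactly when two singletons of $\boldsymbol X_2$ merge.

If $\delta=-\infty$, either linkage between a superset of $\boldsymbol X_1$ and a remaining point tends to $-\infty$, because $\pi>0$. Since $\rho=O(1)$ within $\boldsymbol X_2$, (B) follows.

From now on $\delta$ is finite, and it remains to decide when (A) and (B) occur.

### 4.2 Proof of Theorem 3.1

*The boundary of (A).* Lemma 4.2(i) for one and two points, together with Lemma 4.2(ii), gives
$$\min_{u\in\boldsymbol X_1,\,v\in\boldsymbol X_2}\rho(u,v)=\delta-M+o(1).\tag{4.3}$$
Constraints of the kind that define $M$ also appear in the random energy model of Bolthausen and Kistler [1].

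We claim that the last height for $\boldsymbol X_2$ alone is $\sqrt\kappa-m_2+o(1)$. It is determined by an outlying point, as in the fixed-dimensional result of Penrose [10].

By Lemma 4.2, $\max_{u\in\boldsymbol X_2}a_u=\sqrt\kappa+o(1)$. For the maximizer $u$ and any other $w\in\boldsymbol X_2$, part (i) gives $a_w^2/\kappa+g_{uw}^2\le1$ in the limit. Hence $\rho(u,w)\ge\sqrt\kappa-m_2-o(1)$.

For the upper bound, fix $\eta\in(0,1)$ and choose $j$ with $(1-\eta)^2(j+1)\le j$. Prescribe a path of $j$ new points between two roots, all in $\boldsymbol X_2$. Take $a=-(1-\eta)\kappa/m_2$ at each new point and $g=-(1-\eta)/m_2$ on each edge. A proper subset $J$ of the new points spans at most $|J|$ edges together with the roots, and the full set spans $j+1$. Lemma 4.2(ii) therefore applies. Every two points are joined by a path whose edges have $\rho\le\sqrt\kappa-(1-\eta)m_2+o(1)$. This proves the claim.

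Comparing with (4.3), we see that (A) holds w.h.p. if $\delta>M+\sqrt\kappa-m_2$, and fails w.h.p. if $\delta<M+\sqrt\kappa-m_2$.

*The boundary of (B).* Lemma 4.2(ii), with one root and one new point, shows that every $u\in\boldsymbol X_2$ satisfies
$$\min_{w\in\boldsymbol X_1}\rho(u,w)\le\delta+a_u+b_u-m_1+o(1),\qquad \min_{w\in\boldsymbol X_2\setminus\{u\}}\rho(u,w)\le a_u-m_2+o(1).\tag{4.4}$$
For $u,v\in\boldsymbol X_2$, put $\alpha=-(a_u+a_v)/2$, $\beta=(b_u+b_v)/2$ and $\zeta=-g_{uv}$. Then $\rho(u,v)=-2\alpha-\zeta+o(1)$. By Lemma 4.2(i) and convexity, in the limit
$$\alpha^2/\kappa+\beta^2/\nu+\zeta^2/2\le1.\tag{4.5}$$
Conversely, by Lemma 4.2(ii), every triple satisfying (4.5) is *realized*: some pair has $a_u=a_v=-\alpha$, $b_u=b_v=\beta$ and $g_{uv}=-\zeta$, up to $o(1)$.

If $u$ and $v$ merge as singletons, each is a nearest neighbor of the other. Averaging (4.4) over the two points gives, in the limit,
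$$\alpha+\zeta\ge m_2,\qquad \delta\ge m_1-(\alpha+\zeta+\beta).$$
Put $\xi=(\alpha+\zeta)/\sqrt{\kappa+2}$. The Cauchy–Schwarz inequality and (4.5) give $\xi\le1$ and $\beta\le\sqrt{\nu(1-\xi^2)}$. Hence $\delta\ge m_1-Q$. So (B) holds w.h.p. when $\delta<m_1-Q$.

Now let $\delta>m_1-Q$. Choose $\xi\le1$ such that $\chi=\xi\sqrt{\kappa+2}$ and $\beta=\sqrt{\nu(1-\xi^2)}$ satisfy $\chi>m_2$ and $\delta>m_1-\chi-\beta$. If $\nu=0$, take $\xi=1$. Realize the triple with $\alpha=\kappa\chi/(\kappa+2)$ and $\zeta=2\chi/(\kappa+2)$.

The limiting cost of this pair is exactly 2. By Lemma 4.2(i) for three points, the additional entries of any third point $w$ have limiting cost at most 1. Thus, up to $o(1)$, both $\rho(u,w)$ and $\rho(v,w)$ are at least $\delta-\alpha+\beta-m_1$ for $w\in\boldsymbol X_1$, and at least $-\alpha-m_2$ for $w\in\boldsymbol X_2$. Both bounds exceed the limit $-\alpha-\chi$ of $\rho(u,v)$. Hence $u$ and $v$ merge as singletons, and (B) fails. ∎

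### 4.3 Proof of Theorem 3.2(1)

From here on, $\rho(A,B)$ denotes average linkage, and a bar denotes an average over the indicated points or pairs.

Until (B) is violated, the current partition consists of singletons and one set $S\supset\boldsymbol X_1$. Put $p=n_1/|S|$. By (4.2) and Lemma 4.2(iii),
$$\rho(S,u)=a_u+p(\delta+b_u)+o(1)\qquad(u\notin S).\tag{4.6}$$
All but $o(n)$ points have $a_u,b_u=o(1)$. Call these points *typical*.

Let $R(p)$ be the maximum of $\beta+(\alpha+\zeta)/p$ subject to (4.5) and $\alpha\le p\beta$. In the variables $(\alpha/p,\beta,\zeta/p)$, the feasible set shrinks as $p$ increases, so $R(p)$ is nonincreasing. If $\kappa\le p^2\nu$, the maximizer under (4.5) alone is feasible. Otherwise the maximum has $\alpha=p\beta$. In both cases the Cauchy–Schwarz inequality gives $R(\pi)=R$.

Suppose that the first violation of (B) merges $u$ and $v$. Then $\rho(u,v)$ is at most both $\rho(S,u)$ and $\rho(S,v)$. In the limit,
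$$-\delta\le\beta+(\alpha+\zeta)/p.$$
If the limiting $p$ is 1, the right side is at most $\sqrt{\kappa+\nu+2}$ by (4.5).

If $p<1$, consider the last typical point of $\boldsymbol X_2$ that was absorbed. Only $o(n)$ points followed it, so it was absorbed at proportion $p+o(1)$. It was preferred to both $u$ and $v$, so (4.6) gives $\alpha\le p\beta$. Hence $-\delta\le R(p)\le R$. In either case $\delta\ge\tau_B$, which proves the first assertion.

Conversely, suppose that (B) occurs, and realize any triple satisfying (4.5). When the first point of this pair is absorbed, its linkage to $S$ is at most $\rho(u,v)$. For the proportion $p$ at that moment,
$$-\delta\ge\beta+(\alpha+\zeta)/p-o(1).\tag{4.7}$$
The triple $(\kappa,\nu,2)/\sqrt{\kappa+\nu+2}$ and the bound $p\le1$ give $-\delta\ge\sqrt{\kappa+\nu+2}$.

Next choose a triple arbitrarily close to the maximizer for $R(\pi)$, with $\beta\ge0$ and $\alpha<\pi\beta$. This is possible because $\kappa>0$. By (4.6), all typical points are absorbed before either point of this pair. Thus $p=\pi+o(1)$ in (4.7), and $-\delta\ge R$. Therefore (B) fails w.h.p. when $\delta>\tau_B$. ∎

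### 4.4 Proof of Theorem 3.2(2) and (3)

Let $\mathcal T$ be the dendrogram of $\boldsymbol X_2$ alone. Let $h(C)$ be the height at which its cluster $C$ is merged into a larger one, with $h(\boldsymbol X_2)=\infty$. After building $\boldsymbol X_1$, the full procedure follows $\mathcal T$ until the first merge between the samples. Since heights are nondecreasing, we have two criteria:

- If $\rho(\boldsymbol X_1,C)>h(C)$ for all clusters $C\ne\boldsymbol X_2$, then (A) holds.
- If (A) holds, then $\rho(\boldsymbol X_1,C)\ge h(C)$ and $\rho(\boldsymbol X_1,\boldsymbol X_2)\ge h(C)$ for all clusters $C\ne\boldsymbol X_2$.

By Lemma 4.2(iii),
$$\rho(\boldsymbol X_1,C)=\delta+\bar a_C+\bar b_C+o(1).\tag{4.8}$$

Call $C$ *small* if $|C|\le n_2/2$, and *large* otherwise. Large clusters have $\bar a_C,\bar b_C=o(1)$. A minimum is at most an average, so $h(C)\le\rho(C,\boldsymbol X_2\setminus C)$. Therefore
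$$h(C)\le\bar a_C+o(1)\quad(C\text{ small}),\qquad h(C)\le\sqrt\kappa+o(1)\quad(C\ne\boldsymbol X_2\text{ large}).\tag{4.9}$$
The same bounds apply to the non-root clusters after one point of $\boldsymbol X_2$ is deleted.

The next lemma limits how many clusters can survive to a given height. Its proof combines a second moment bound with concentration, a device used by Frieze [8].

**Lemma 4.3.** *Fix an integer $l\ge1$, numbers $s,\varepsilon>0$, and reals $a,h$. W.h.p., if at least $n^{s^2}+1$ clusters of $\mathcal T$ satisfy*
$$|C|=l,\qquad\bar a_C\le a,\qquad h(C)\ge h,\tag{4.10}$$
*then $h\le2a-s/l+\varepsilon$. This also holds simultaneously for the dendrograms of all the sets $\boldsymbol X_2\setminus\{u\}$.*

*Proof.* For any $l$-set $A$, let $\mathcal F_A$ be the family of clusters that satisfy (4.10) in the dendrogram of $\boldsymbol X_2\setminus A$. It does not depend on the observations in $A$.

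Among the given clusters, let $A$ be one that is merged last. Until that merge, the procedure outside $A$ agrees with the procedure on $\boldsymbol X_2\setminus A$. At that moment all current linkages are at least $h$. Hence $\mathcal F_A$ contains all the other given clusters.

Now stop the procedure on $\boldsymbol X_2$ after all merges of height below $h$. The set $A$ and each $C\in\mathcal F_A$ are unions of current clusters. So $\rho(A,C)\ge h$, and
$$\bar g_{AC}\ge h-2a-o(1)\qquad\text{for all }C\in\mathcal F_A.$$

It therefore suffices to prove the following bound for a fixed $A$, given regular remaining points with $|\mathcal F_A|\ge n^{s^2}$:
$$P\Big(\max_{C\in\mathcal F_A}(-\bar g_{AC})<s/l-\varepsilon/2\Big)\le n^{-l-2}.\tag{4.11}$$
This permits a union bound over $A$ and the deleted point.

Split $\mathcal F_A$ into a fixed number $q$ of nearly equal subfamilies. Let $W_j$ be the maximum of $-\bar g_{AC}$ over the $j$th subfamily. Distinct clusters of equal size are disjoint. By Lemma 4.1, each event $\{-\bar g_{AC}>s/l\}$ has probability $n^{-s^2+o(1)}$, and any two have joint probability at most $n^{-2s^2+o(1)}$. The second moment inequality gives $P(W_j>s/l)\ge n^{-o(1)}$.

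Since $-\bar g_{AC}=\bar{\boldsymbol z}_A^\top\bar{\boldsymbol y}_C/\sqrt{2L}$, the variable $W_j$ is convex and $O(L^{-1/2})$-Lipschitz in the scores of $A$. Concentration now forces $EW_j\ge s/l-o(1)$.

The average $q^{-1}\sum_jW_j$ is a maximum of linear forms in $\bar{\boldsymbol z}_A/\sqrt{2L}$ with coefficient vectors $q^{-1}\sum_j\bar{\boldsymbol y}_{C_j}$, where the $C_j$ are disjoint. By regularity, these vectors have squared norm at most $1/q+o(1)$. Hence the average falls below $s/l-\varepsilon/2$ with probability $O(n^{-c_lq\varepsilon^2})$, where $c_l>0$ does not depend on $q$. A large $q$ gives (4.11). ∎

Put $\varphi(s)=\sqrt{\kappa(1-s^2)}$.

**Lemma 4.4.** *Consider the dendrogram of $\boldsymbol X_2$, possibly with one point deleted. Let $\mathcal G$ be a σ-field that determines this dendrogram, its heights and its values $a_w$. Let $r>0$. Suppose that random variables $Y_w$ satisfy, w.h.p. and uniformly over $l$-sets $C$,*
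$$P(\bar Y_C\ge t\mid\mathcal G)\le n^{-lt^2/r^2+o(1)}\tag{4.12}$$
*for each fixed $l$ and $t>0$. Fix $\eta>0$. Then w.h.p. every small cluster with $\bar Y_C\ge\eta$ has bounded size $l$, and there is $s\in[0,1]$ such that, up to $o(1)$,*
$$\bar Y_C\le rs/\sqrt l,\qquad \bar a_C\le\varphi(s),\qquad h(C)\le2\bar a_C-s/l.\tag{4.13}$$

*Proof.* Choose an integer $l_0>r^2/\eta^2$. Order the leaves so that every cluster is an interval. A cluster of size at least $l_0$ splits into intervals with lengths in $[l_0,2l_0)$. There are $O(n)$ such intervals, so by (4.12) all have $\bar Y<\eta$ w.h.p.

Group the clusters of size below $l_0$ by their size and by the cell of an $\varepsilon$-grid that contains $(\bar a_C,h(C))$. There are boundedly many groups. Write the number of members of a group as $n^{s^2}$, and round parameters to a fixed fine grid in the following estimates.

A union bound in (4.12) gives the first inequality. The members are disjoint and each contains a point with $a_w\ge\bar a_C-\varepsilon$, so Lemma 4.2(iv) gives the second. If a member has $\bar Y_C\ge\eta$, the first inequality bounds $s$ away from zero, and Lemma 4.3 gives the third. All errors vanish with the mesh of the grids, which we let tend to zero slowly. ∎

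Put $s_*=\sqrt{\kappa/(\kappa+1)}$, so that $\varphi(s_*)=s_*$, and let
$$F_r(s)=rs-(s-\varphi(s))_+\qquad(0\le s\le1).$$
This function is concave, with right derivative $r-1-\kappa$ at $s_*$. It is maximized at $s_*$ if $r\le1+\kappa$, and at $(r-1)/\sqrt{\kappa+(r-1)^2}$ otherwise. Its maximum is $G(r)$.

For $\kappa\ge1/2$, we claim that
$$rs/\sqrt l-(s/l-\varphi(s))_+\le G(r)\qquad(l\ge1,\ 0\le s\le1).\tag{4.14}$$

- For $l=1$, the left side is $F_r(s)$.
- For $l\ge3$, it is at most $r/\sqrt3\le rs_*\le G(r)$.
- For $l=2$, it is concave and increases up to $s_2=\sqrt{4\kappa/(1+4\kappa)}\ge s_*$. Its value there is $r\sqrt{2\kappa/(1+4\kappa)}\le rs_*$. Its right derivative there is $r/\sqrt2-1/2-2\kappa$, which is negative if $r\le2$. If $r>2$ and $s\ge s_2$, it equals $(r/\sqrt2-1/2)s+\varphi(s)\le F_r(s)$.

By (4.9), (4.13) and (4.14), every cluster covered by Lemma 4.4 satisfies
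$$\bar Y_C+h(C)-\bar a_C\le G(r)+o(1).\tag{4.15}$$

*Proof of (3).* By symmetry, we may write the scores of $\boldsymbol X_2$ as $z_{uk}=\epsilon_kz'_{uk}$. Here $z'$ has the original distribution, and the $\epsilon_k$ are independent fair signs, common to all points and independent of $z'$. The σ-field $\mathcal G$ generated by $z'$ determines the $a_u$ and all distances within $\boldsymbol X_2$. Hoeffding's inequality gives
$$P(-\bar b_C\ge t\mid\mathcal G)\le n^{-t^2/V_C},\qquad V_C=\sum_ky_{0k}^2(\bar z'_{Ck})^2.$$
For $|C|=l$, we have $EV_C\to\nu/l$, and $V_C^{1/2}$ is convex and $\theta/\sqrt L$-Lipschitz. Hence $V_C=\nu/l+o(1)$ uniformly. So (4.12) holds for $Y_w=-b_w$ and any $r>\sqrt\nu$.

Let $\delta>\tau_A$. Choose $r>\sqrt\nu$ with $G(r)<\delta$, and take $\eta=\delta/2$. Every small cluster has $-\bar b_C+h(C)-\bar a_C$ below $\delta$ by a fixed margin. This follows from (4.15) if $\bar Y_C\ge\eta$, and from (4.9) otherwise. By (4.8), $\rho(\boldsymbol X_1,C)>h(C)$. For large $C\neq\boldsymbol X_2$, the same inequality follows from (4.9) and $\delta>\sqrt\kappa$. Thus (A) holds w.h.p.

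*Proof of (2).* Put $s_0=\sqrt2-1/2$. Fix $\sigma\in[0,s_*)\cup[s_0,1)$ and let $x=\varphi(\sigma)>0$.

Let $u$ be the first point of $\boldsymbol X_2$ for which $(a_u,b_u)$ lies in the open $\varepsilon$-box around $(x,-\sigma\sqrt\nu)$. It exists w.h.p. by Lemma 4.2(ii). Let $\mathcal G$ be generated by its index and by all the other observations. Given $\mathcal G$, this observation has the law of $\Pi_2$ conditioned on the box. Since costs add, Lemma 4.1 gives (4.12) for $Y_w=-g_{uw}$ with $r=1$. We let $\varepsilon\to0$ slowly and suppress the $o(1)$ terms.

We claim that
$$h(\{u\})\ge x-(\sigma-x)_+.\tag{4.16}$$
Let $C$ be the cluster with which $\{u\}$ merges in $\mathcal T$. It is also a cluster of the dendrogram of $\boldsymbol X_2\setminus\{u\}$, whose heights we denote by $h'$. We have
$$h(\{u\})=x+\bar a_C-\bar Y_C\le h'(C).\tag{4.17}$$
If $C$ is large, then $h(\{u\})=x$ by Lemma 4.2(iii), and (4.16) holds.

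Suppose that $C$ is small. Then (4.9) and (4.17) give $\bar Y_C\ge x$, so Lemma 4.4 applies with $\eta=x/2$. By (4.15) and (4.17), $x\le G(1)=s_*$. This is impossible when $\sigma<s_*$, so $\sigma\ge s_0$. From (4.13) and (4.17),
$$x+\bar a_C-s/\sqrt l\le h(\{u\})\le2\bar a_C-s/l.$$
Eliminating $\bar a_C$ gives
$$h(\{u\})\ge2x-s(2/\sqrt l-1/l).$$
If $l\ge2$, the subtracted term is at most $s_0\le\sigma$. If $l=1$, the two-sided bound gives $\varphi(\sigma)=x\le\bar a_C\le\varphi(s)$, so $s\le\sigma$. In both cases $h(\{u\})\ge2x-\sigma$, which proves (4.16).

If (A) occurs, then $\delta+x-\sigma\sqrt\nu\ge h(\{u\})$ by (4.8). Hence $\delta\ge F_{\sqrt\nu}(\sigma)$. The last height, whose limit is $\delta$, is also at least $h(\{u\})$. With $\sigma=0$, this gives $\delta\ge\sqrt\kappa$. By continuity, (A) fails w.h.p. whenever
$$\delta<\tau':=\max\Big\{\sqrt\kappa,\ \max_{\sigma\in[0,s_*]\cup[s_0,1]}F_{\sqrt\nu}(\sigma)\Big\}.$$

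We have $\tau'=\tau_A$ unless the maximizer of $F_{\sqrt\nu}$ lies in $(s_*,s_0)$. That requires
$$1+\kappa<\sqrt\nu<1+\sqrt\kappa\,s_0/\sqrt{1-s_0^2},$$
which implies (3.1), since $s_0/\sqrt{1-s_0^2}<2.26$.

In this remaining case, write the maximizer as $\sin\psi_0$. For $\psi\in[\arcsin s_*,\arcsin s_0]$,
$$F_{\sqrt\nu}(\sin\psi)=(\sqrt\nu-1)\sin\psi+\sqrt\kappa\cos\psi=G(\sqrt\nu)\cos(\psi-\psi_0).$$
Because $s_*\ge1/\sqrt3$, this interval has length less than $31^\circ$. The endpoint nearer to $\psi_0$ gives $\tau'\ge\tau_A\cos15.5^\circ>0.96\,\tau_A$.

Thus (A) fails w.h.p. throughout the ranges stated in (2). Behavior (B) fails by part (1), and $\boldsymbol X_1$ is built first by Section 4.1. Therefore (AB) occurs w.h.p. ∎
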